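# Design-based data integration under every selection mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a non-probability sample is taken as a certainty stratum and a probability sample is drawn from the rest of the population, regression estimators are consistent without a selection model. We ask when their Wald intervals are also valid for every selection mechanism. For arbitrary finite populations, this holds if and only if a single index tends to zero. The index compares the largest residuals in the population with the smallest ones. It shows that validity of the separate regression interval implies validity of the combined one, but not conversely. For bounded continuous outcomes the condition is $n\varepsilon^2\to\infty$, where $n$ is the probability sample size and $\varepsilon$ is the uncovered fraction. At a fixed sampling rate, the number of uncovered units must therefore grow faster than $N^{2/3}$. We also find the exact leading constant of the worst one-sided coverage error of the combined estimator. Finally, under a tail condition on the population, the extreme residuals of the non-probability sample restore validity on both sides of the threshold. The added length is optimal up to an arbitrarily slowly growing factor, and no valid interval that ignores these values can always be finite.

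## 1 Introduction

Administrative files and voluntary samples often cover most of a population, but the reasons why the remaining units are absent are seldom known. Kim and Tam (2021) avoid modeling these reasons by treating the covered units as a stratum. Čiginas, Burakauskaitė and Kim (2026) go further: they draw the probability sample from the uncovered units only, and use the covered units as a pilot for its design. Their separate and combined generalized regression (GREG) estimators are design-consistent with no model for selection. Hyllienmark and Strandell (2026) study a related strategy.

Confidence intervals need more than consistency. The normal approximation requires regularity of the stratum that is sampled, and here that stratum is produced by the unknown mechanism. A regularity condition on it is thus an assumption about selection. For example, a tax register may omit all very small enterprises and a few exempt large ones. What remains is highly skewed even if the population is not. We therefore ask: *for which populations is the Wald interval valid however the pilot was selected?*

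Our first contribution is a *necessary and sufficient condition* (Theorem 1). It involves no superpopulation model, and it allows the second-stage design to depend on the pilot. It also orders the two estimators. Separate regression is usually regarded as the cautious choice, but for worst-case coverage the combined estimator requires less.

Our second contribution is *quantitative*. For independently generated populations the condition becomes a sharp threshold (Theorem 2). For a given sample size, the guarantee is lost when the pilot covers too much of the population. On the valid side of the threshold, we compute the worst one-sided error with its exact constant (Theorem 3).

Our third contribution is a *repair* (Theorem 4). However biased the pilot is, the two samples together reveal the size of the extreme residuals in the population. This is the information that the Wald interval lacks.

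Section 2 fixes notation and reviews earlier work. Section 3 introduces the index and the repaired interval, and Section 4 states their properties. Section 5 gives illustrations and Section 6 concludes. All proofs are in Appendix A.

## 2 Basic setup and review of literature

### 2.1 Setup and notation

The population $U=\{1,\dots,N\}$ has fixed values $(x_i,y_i)$. The vectors $x_i\in\mathbb R^d$ are known and form the rows of a matrix $X$. The target is $Y=\sum_U y_i$. We observe $y$ on a pilot $S_{np}$ whose complement $A=U\setminus S_{np}$ has $m$ units. Any $m$-subset $A$ is called a *selection*.

A Poisson sample $S_p\subset A$ is drawn with indicators $I_i$ and probabilities $\pi_i$ that sum to $n$. The $\pi_i$ may depend on $A$, on $X$ and on the pilot outcomes. Write $P_A$ for the design probability, and put
$$
\varepsilon=m/N,\qquad f=n/m,\qquad k=\lceil 1/f\rceil ,
$$
so that $1\le fk\le 2$. Given fixed working weights $\omega_i$, the estimators are
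$$
\hat Y=\sum_{S_{np}}y_i+\sum_{S_p}\frac{y_i}{\pi_i}+\Big(\sum_A x_i-\sum_{S_p}\frac{x_i}{\pi_i}\Big)^{\!\top}\hat B,
\qquad
\hat B=\Big(\sum_{S}\frac{\omega_ix_ix_i^\top}{\pi_i}\Big)^{-1}\sum_S\frac{\omega_ix_iy_i}{\pi_i}.
$$
The *separate* estimator uses $S=S_p$. The *combined* estimator uses $S=S_{np}\cup S_p$, with $\pi_i=1$ on the pilot. A generalized inverse is taken if needed. With $\hat e_i=y_i-x_i^\top\hat B$, let
$$
\hat V=\sum_{S_p}\frac{1-\pi_i}{\pi_i^2}\,\hat e_i^2,\qquad T=\frac{\hat Y-Y}{\hat V^{1/2}},
$$
where $0/0=0$ and $t/0=\pm\infty$ for $t\ne0$.

Limits are taken as $N\to\infty$ with $d$ fixed. For some constants $c,C>0$ we assume:

- **(C1)** $\|x_i\|\le C$ and $N^{-1}\sum_Ux_ix_i^\top\succeq cI$, and $y$ is not exactly linear in $x$ on $U$.
- **(C2)** $n\to\infty$ and $f(N-m)\to\infty$.
- **(C3)** $c\le\omega_i\le C$, and $cf\le\pi_i\le\min(Cf,1-c)$ for every selection $A$ and every $i\in A$.

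The pilot-based design of Čiginas et al. (2026) satisfies (C3) after truncation. We also allow $f\to0$. Let $\pi_{\max}$ be the largest second-stage probability assigned under any selection.

A selection mechanism is a distribution on selections that may depend on all of $y$. The worst coverage over mechanisms is therefore the worst coverage over $A$. We call the Wald interval **selection-proof** if
$$
\liminf_{N\to\infty}\ \min_A P_A(|T|\le z)\ \ge\ 2\Phi(z)-1\qquad\text{for every }z>0. \tag{1}
$$

### 2.2 Single-population theory and its limitations

Hájek (1960) characterized asymptotic normality of the sample mean in a given sequence of populations; see also Li and Ding (2017). For studentized means, Giné, Götze and Mason (1997) gave a characterization under independent sampling from a fixed law. Hall (1987) and Sugden, Smith and Jones (2000) quantify the effect of skewness. Chen, Kiesel and Woody (2026) study Wald coverage in randomized experiments with a few dominant units. In these works the sampled population is given. In our setting it is an unknown subset of $U$, and we need a condition on $U$ that controls all subsets at once.

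It is well known that rare unsampled values can destroy coverage. Without restrictions, they rule out useful intervals for a mean (Bahadur and Savage, 1956). Recent remedies need outside information. Rodríguez (2026) uses known bounds on the outcome. Hammouda, Minsker and Ndaoud (2026) use a known lower bound on an effective sample size, and prove that the sample cannot supply it. Theorem 4 obtains the missing scale from a second sample with arbitrary bias.

Our threshold is also distinct from the big data paradox of Meng (2018). That paradox arises from selection bias in the estimator, which the present design removes.

## 3 Proposed method

For $u\in\mathbb R^N$, define
$$
\tau(u)=\text{mean of the $k$ largest }|u_i|,\qquad
s(u)^2=\text{mean of the $m$ smallest }u_i^2,\qquad
\Lambda(u)=\frac{\tau(u)}{\sqrt n\,s(u)},
$$
with $\Lambda(u)=\infty$ if $s(u)=0$. The sample can easily miss about $k$ given units, so $\tau$ measures what a selection can hide. The scale $s$, which is the least trimmed squares criterion of Rousseeuw (1984), measures how small a selection can make the standard error.

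Let $\beta$ be the $\omega$-weighted least squares coefficient on the whole of $U$, and let $e=y-X\beta$. The two indices are
$$
\Lambda_{\rm com}=\Lambda(e),\qquad \Lambda_{\rm sep}=\sup_{b\in\mathbb R^d}\Lambda(y-Xb). \tag{2}
$$
They differ because the combined fit estimates $\beta$ under every selection, whereas the selection can move the target of the separate fit.

When the index is not small, we widen the interval. Let
$$
\hat t=\big(\text{mean of the $k$ largest }|\hat e_i|,\ i\in S_{np}\big)+\max_{i\in S_p}|\hat e_i| .
$$
For any sequence $\kappa\to\infty$, however slow, the *padded interval* is
$$
\hat Y\pm\big(z_{1-\alpha/2}\hat V^{1/2}+\kappa\,\hat t/f\big). \tag{3}
$$
Its form is borrowed from empirical Bernstein bounds (Maurer and Pontil, 2009), with $\hat t$ in place of a known range.

## 4 Statistical properties

### 4.1 A necessary and sufficient condition

The separate fit needs enough covariate variation in $A$. Let $\nu(A)$ be the smallest eigenvalue of $f\sum_Ax_ix_i^\top$, and consider:

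- **(C4)** $\min_A\nu(A)\to\infty$.

This condition involves only the frame, and it is automatic when $x_i\equiv1$.

**Theorem 1 (Validity for every selection).** *Assume (C1)–(C3), and for the separate estimator also (C4). Let $\Lambda_\bullet$ be the index (2) of the estimator used. The following are equivalent:*

1. *$\Lambda_\bullet\to0$;*
2. *$\max_A\sup_z|P_A(T\le z)-\Phi(z)|\to0$;*
3. *the Wald interval is selection-proof.*

*If $\Lambda_\bullet\to\infty$, then for every $z>0$,*
$$
\min_AP_A(|T|\le z)\le\pi_{\max}+o(1). \tag{4}
$$
*Moreover, $\Lambda_{\rm sep}\to0$ by itself implies (C4).*

*Proof.* See Appendix A.3.

The index does not depend on the individual $\pi_i$. Hence no use of the pilot at the design stage, within (C3), can change the verdict. When $f\to0$, (4) says that the worst coverage tends to zero.

**Corollary 1.** *Under (C1)–(C4), if the separate interval is selection-proof, then so is the combined interval. The converse is false.*

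*Proof.* We have $\Lambda_{\rm com}\le\Lambda_{\rm sep}$. For the converse, take $x_i=\omega_i=1$ and $m\le N/2$, with half of the $y_i$ equal to $0$ and half equal to $1$. Then $\Lambda_{\rm com}=n^{-1/2}$ and $\Lambda_{\rm sep}=\infty$. ∎

**Remark 1.** The corollary concerns coverage only; the separate estimator may have much smaller variance. If the $\omega_i$ are estimated from the pilot, subject to (C3), the proof for the separate estimator is unchanged. The same proof shows that $\Lambda_{\rm sep}\to0$ remains sufficient for the combined estimator.

### 4.2 Sharp thresholds and the worst-case error

Now let the units be independent copies of a fixed pair $(x,y)$ with $x=(1,w^\top)^\top$, and take $\omega_i\equiv1$. The selection is still made after the population is realized, and (1) and (4) are understood in probability. Let $Q(p)=\inf\{t:P(|y|>t)\le p\}$.

- **(M1)** $x$ is bounded and $E(xx^\top)$ is positive definite. For some $\theta<1$, $Q(tp)\le Ct^{-\theta}Q(p)$ for all $t\in(0,1]$ and all small $p$.
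- **(M2)** With $\beta_0=E(xx^\top)^{-1}E(xy)$, we have $P(|y-x^\top b|\le t)/(2t)\to g_0\in(0,\infty)$ as $b\to\beta_0$ and $t\downarrow0$.
- **(M3)** $(w,y)$ has a density bounded by $C/(1+y^2)$.

Here $g_0$ is the density of the residual at zero. The linear model need not be correct.

**Theorem 2 (Threshold).** *Assume (C2), (C3), (M1), (M2), $\limsup\varepsilon<1$ and $m/\log N\to\infty$. Put*
$$
\rho=\frac{Q(\varepsilon/n)}{\varepsilon\sqrt n}.
$$

*(a) The combined interval is selection-proof if and only if $\rho\to0$. If $\rho\to\infty$, then (4) holds.*

*(b) Under (M3), the same is true of the separate interval.*

*(c) Suppose instead that $P(y=0)>\limsup\varepsilon$ and that $E(xx^\top\mid y=0)$ is positive definite. Then (4) holds for the separate interval, whatever the behavior of $\rho$.*

*Proof.* See Appendix A.4.

Table 1 evaluates the condition for common tails.

**Table 1.** Conditions equivalent to $\rho\to0$.

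| Tail of $y$ | General $f$ | Constant $f$ |
|---|---|---|
| Bounded | $n\varepsilon^2\to\infty$ | $m\gg N^{2/3}$ |
| Normal | $n\varepsilon^2\gg\log(n/\varepsilon)$ | $m\gg N^{2/3}(\log N)^{1/3}$ |
| Exponential | $n\varepsilon^2\gg\log^2(n/\varepsilon)$ | $m\gg(N\log N)^{2/3}$ |
| Pareto, index $a>2$ | $n^{a-2}\varepsilon^{2a+2}\to\infty$ | $m\gg N^{2(a+1)/(3a)}$ |

For bounded outcomes, $n\varepsilon^2$ also takes the place of $n$ in the size of the coverage error.

**Theorem 3 (Exact worst-case error).** *Assume (C2), (C3), (M1) and (M2), with $y$ bounded and $\pi_i\equiv f$. Let $M=\operatorname{ess\,sup}|y-x^\top\beta_0|$. If $n\varepsilon^2\to\infty$ and $\varepsilon^2\log n\to0$, then for the combined estimator and each fixed $z$,*
$$
\max_A|P_A(T\le z)-\Phi(z)|
=\frac{2g_0M}{9\,\varepsilon\sqrt{n(1-f)}}\Big\{\big|(2-f)z^2+1-2f\big|\,\phi(z)+o_p(1)\Big\}.
$$

*Proof.* See Appendix A.5.

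The polynomial has the classical form for a studentized mean (Hall, 1987; Sugden et al., 2000). The new points are uniformity over all selections and the value of the maximum. The maximum is attained asymptotically by leaving uncovered the units with the smallest residuals, together with enough extreme units to carry two thirds of the variance.

### 4.3 Validity and optimality of the padded interval

No method can detect one arbitrarily large unobserved value, so some tail condition is needed. Write $|u|_{[j]}$ for the $j$th largest $|u_i|$.

- **(C5)** For every fixed integer $L\ge1$, $\tau(e)=O(|e|_{[Lk]})$.

This condition says that the largest residuals in the population are comparable to the next largest. It does not involve the selection, and its constants need not be known. Under the assumptions of Theorem 2 it holds in probability, by (9) below.

Call a design rule together with a nonrandomized interval *valid* if its worst coverage over $A$ has lower limit at least $1-\alpha$ for every sequence of populations satisfying (C1) and (C5).

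**Theorem 4 (Repair).** *Assume (C1)–(C3) and (C5).*

*(a) The padded interval (3) is valid for the combined estimator, and under (C4) for the separate estimator. For the combined estimator, the added length is $O_p(\kappa\tau(e)/f)$ uniformly in $A$. If $\kappa\Lambda_\bullet\to0$, the ratio of the padded length to the Wald length tends to one in probability, uniformly in $A$.*

*(b) Every valid procedure satisfies, at every such sequence of populations and for every $\eta\in(0,1]$,*
$$
\min_AP_A\{\text{length}\ge\eta\,\tau(e)/f\}\ge1-2\alpha-f-\eta-o(1).
$$

*(c) Suppose that a valid procedure uses the pilot outcomes only by adding their total to an interval for $\sum_Ay_i$. Then its length is infinite with probability at least $1-2\alpha-f-o(1)$.*

*Proof.* See Appendix A.6.

Thus, when $\limsup f<1-2\alpha$, the order of the padding for the combined estimator cannot be improved at any population or selection, apart from the factor $\kappa$.

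## 5 Illustrations

Let $y_i=i/N$ with $N=10^6$, and use the separate estimator with $x_i\equiv1$. Suppose that a register covers 99% of the population, missing the 9,990 smallest units and the 10 largest. Take $\pi_i=0.04$, so that $n=400$ and $n\varepsilon^2=0.04$.

With probability $0.96^{10}\approx0.66$, no large unit is sampled. The estimate then falls short by about 10, while its estimated standard error is about 1.4. The nominal 95% interval therefore covers at most about one time in three, although the population is uniform. The pilot gives $\hat t\approx1$, so (3) adds about $25\kappa$ on each side, which covers the shortfall.

The simulation of Čiginas et al. (2026) has $\varepsilon\approx0.3$ and lognormal tails. In that regime $\rho\to0$, so Theorem 2 supports their coverage findings beyond the two mechanisms that they tried. In their turnover application, the register misses mainly small enterprises, and they report coverage of 0.923 for the separate estimator and 0.947 for the combined one. This agrees with the direction of Corollary 1, although one data set cannot confirm a worst-case result.

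## 6 Conclusion

Taking a non-probability sample as a certainty stratum removes selection bias, but selection can still affect coverage. The index (2) determines exactly when it cannot. When the index is large, the individual pilot values supply what is needed for a valid interval.

The results are asymptotic. They assume Poisson sampling, bounded covariates and comparable inclusion probabilities. When the index stays bounded away from zero and infinity, we prove undercoverage at all sufficiently high confidence levels, which need not include 95%. A finite-sample choice of $\kappa$ and an extension to fixed-size designs remain open.

## Appendix A: Proofs

Below, $c$ and $C$ may change from line to line. Statements uniform in $A$ are proved along an arbitrary sequence of selections. By (C2), $k=o(m)$ and $k=o(N-m)$. Let $r(u)$ be the $m$th smallest $|u_i|$, so that $r(u)\le\tau(u)$ for large $N$.

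### A.1 Two lemmas

**Lemma 1.** *For every $u=y-Xb$,*
$$
\max_i|u_i-e_i|\le CN^{-1}\sum_U|u_i|\le C\tau(u),\qquad\text{and hence}\qquad\tau(e)\le C\tau(u). \tag{5}
$$
*Every set $D$ of $m-j$ units satisfies*
$$
\sum_Du_i^2\ge m\,s(u)^2-j\,r(u)^2. \tag{6}
$$

*Proof.* The normal equations give $\sum_U\omega_ix_iu_i=(\sum_U\omega_ix_ix_i^\top)(\beta-b)$. Together with (C1), and because $\tau$ is a norm, this gives (5). The left side of (6) is at least the sum of the $m-j$ smallest squares. ∎

Next, split a selection as $A=D\cup O$ with $f|O|$ bounded, and let $E$ be the event that no unit of $O$ is sampled.

- For the combined estimator, put $B=\beta$ and $\ell=1/n$.
- For the separate estimator, assume $\nu(A)\to\infty$. Let $B$ be the $\omega$-weighted least squares coefficient on $D$, and put $\ell=1/\nu(A)$.

With $u=y-XB$ and $J_i=I_i/\pi_i-1$, define
$$
W=f\sum_DJ_iu_i,\qquad \hat\sigma^2=f^2\sum_DI_i\frac{1-\pi_i}{\pi_i^2}u_i^2,\qquad \sigma^2=\mathrm E\,W^2=\mathrm E\,\hat\sigma^2,
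$$
$$
h=f\sum_Ou_i,\qquad H=f\sum_O|u_i|,\qquad \mu=\max_D|u_i|.
$$
By (C3), $f^2\mathrm EJ_i^2\asymp f$, so $\sigma^2\asymp f\sum_Du_i^2$. Conditioning on $E$ does not change the law of the indicators on $D$.

**Lemma 2 (Linearization).** *Conditionally on $E$,*
$$
f(\hat Y-Y)=W-h+o_p(\sigma+H),\qquad f\hat V^{1/2}=\hat\sigma+o_p(\sigma+H),
$$
$$
\max_U|\hat e_i-u_i|=O_p\{\sqrt\ell\,(\mu+H)\}.
$$
*If $\mu/\sigma\to0$, then $W/\sigma\to N(0,1)$ in law and $\hat\sigma/\sigma\to1$ in probability.*

*Proof.* Let $G=f\sum\omega_ix_ix_i^\top$, summed over $D$ in the separate case and over $U\setminus O$ in the combined case. In both cases $\|G^{-1}\|\le C\ell$ for large $N$. The vectors $\xi_i=G^{-1/2}x_i$ therefore satisfy $\|\xi_i\|^2\le C\ell$, and also $f\sum_D\|\xi_i\|^2\le C$.

On $E$, the vector $\Delta=G^{1/2}(\hat B-B)$ solves
$$
\Big(I+f\sum_DJ_i\omega_i\xi_i\xi_i^\top\Big)\Delta=f\sum_DJ_i\omega_i\xi_iu_i-g_O .
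$$
Here $g_O=0$ in the separate case and $g_O=f\sum_O\omega_i\xi_iu_i$ in the combined case, so $\|g_O\|\le C\sqrt\ell H$. The random sum on the left has mean square at most $Cf\sum_D\|\xi_i\|^4\le C\ell\to0$. The random sum on the right has mean square at most $C\min(\ell\sigma^2,\mu^2)$. Hence
$$
\|\Delta\|=O_p\{\min(\sqrt\ell\,\sigma,\mu)+\sqrt\ell H\}.
$$
Since $\hat e_i=u_i-\xi_i^\top\Delta$, the third expansion follows. The first two follow from
$$
f(\hat Y-Y)=W-h-\Big(f\sum_DJ_i\xi_i-f\sum_O\xi_i\Big)^{\!\top}\Delta,
\qquad
|f\hat V^{1/2}-\hat\sigma|^2\le C\|\Delta\|^2\sum_DI_i\|\xi_i\|^2,
$$
because the factors multiplying $\Delta$ and $\|\Delta\|^2$ are $O_p(1)$.

Finally, the independent summands of $W$ are bounded by $C\mu$, and $\operatorname{Var}(\hat\sigma^2)\le C\mu^2\sigma^2$. Lyapunov's theorem and Chebyshev's inequality give the last claim. ∎

### A.2 Construction of unfavorable selections

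**Proposition 1.** *Assume (C1)–(C3). Let $u^\circ=y-Xb$, where $b$ may depend on $N$ and $b=\beta$ in the combined case. Let $A_0$ consist of $m$ units with the smallest $|u_i^\circ|$. In the separate case assume $\nu(A_0)\to\infty$.*

*(a) If $\Lambda(u^\circ)\to\infty$, then (4) holds.*

*(b) If $\limsup\Lambda(u^\circ)>0$, then the inequality in (1) fails for all sufficiently large $z$.*

*Proof.* Put $a=\sqrt n\,s(u^\circ)$ and $\tau=\tau(u^\circ)$. We will choose a set $O\subset U\setminus A_0$ on which $u^\circ$ has constant sign, with $f|O|$ bounded. We then take any $D\subset A_0$ of size $m-|O|$ and set $A=D\cup O$. Let $H^\circ=f\sum_O|u_i^\circ|$.

In the combined case $u=u^\circ$. In the separate case, $\nu(A)\ge\nu(A_0)-Cf|O|\to\infty$, and on $D$ the vector $X(B-b)$ is the weighted projection of $u^\circ$. Thus $(B-b)^\top G(B-b)\le Ca^2$ and $f\sum_Du_i^2\le Ca^2$. In both cases,
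$$
\max_U|u_i-u_i^\circ|\le C\sqrt\ell\,a,\qquad\sigma\le C_1a,\qquad P_A(E)\ge e^{-C_2f|O|},
$$
where $C_1$ and $C_2$ depend only on the constants in (C3). By Lemma 2, conditionally on $E$,
$$
f(\hat Y-Y)=W\mp H^\circ+o_p(a+H^\circ),\qquad f\hat V^{1/2}=\hat\sigma+o_p(a+H^\circ). \tag{7}
$$

Among the $k$ units outside $A_0$ with the largest $|u_i^\circ|$, let $O_1$ be the sign class with the larger absolute sum. Then $\tau/2\le f\sum_{O_1}|u_i^\circ|\le2\tau$.

(a) Choose $\eta\to0$ with $\eta\Lambda(u^\circ)\to\infty$. Let $O$ consist of the $\min(|O_1|,\lceil\eta k\rceil)$ most extreme units of $O_1$. Then $H^\circ\ge\eta\tau/2$, so $a=o(H^\circ)$. By (7), $|T|\to\infty$ in probability given $E$. Also $P_A(E^c)\le\pi_{\max}(\eta k+1)=\pi_{\max}+o(1)$, which proves (4).

(b) Pass to a subsequence on which $\Lambda(u^\circ)$ has a positive limit. If the limit is infinite, use (a) and $\pi_{\max}\le1-c$. Otherwise $a>0$, and after passing to a further subsequence one of two cases holds.

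*Case 1: $r(u^\circ)\ge\eta a$ for a fixed $\eta>0$.* Fix $z\ge1$. At least $(N-m)/2$ units outside $A_0$ have a common sign and satisfy $|u_i^\circ|\ge\eta a$. By (C2), we may take $O$ to consist of $\lceil8C_1z/(\eta f)\rceil$ of them. Then $H^\circ\ge8C_1za$.

By Markov's inequality, with probability at least $1/2$ both $|W|$ and $\hat\sigma$ are at most $2C_1a$. In that event $|W\mp H^\circ|-z\hat\sigma\ge H^\circ/2$. Therefore (7) gives
$$
\liminf P_A(|T|>z)\ge\tfrac12\exp\{-C_2(8C_1z/\eta+1)\}.
$$
For large $z$, this exceeds $2\{1-\Phi(z)\}$.

*Case 2: $r(u^\circ)/a\to0$.* Take $O=O_1$. We may assume that $H^\circ/a\to h_0\in(0,\infty)$ and $\sigma/a\to\sigma_0$. If $\sigma_0=0$, then $|T|\to\infty$ given $E$, and $\liminf P_A(|T|>z)\ge e^{-2C_2}$ for every $z$. If $\sigma_0>0$, then $\mu/\sigma\to0$, and Lemma 2 and (7) give
$$
\liminf P_A(|T|>z)\ge e^{-2C_2}\{1-\Phi(z-h_0/\sigma_0)\}.
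$$
Either bound exceeds $2\{1-\Phi(z)\}$ for large $z$. ∎

### A.3 Proof of Theorem 1

We first show that $\Lambda_{\rm sep}\to0$ implies (C4). For a unit vector $v$, divide the inequality $\tau(y+tXv)\le\Lambda_{\rm sep}\sqrt n\,s(y+tXv)$ by $t$ and let $t\to\infty$. This gives
$$
\min_Af\sum_A(x_i^\top v)^2=n\,s(Xv)^2\ge\tau(Xv)^2/\Lambda_{\rm sep}^2 .
$$
By (C1), $\tau(Xv)\ge N^{-1}\sum_U|x_i^\top v|\ge c$, and (C4) follows.

*1 implies 2.* Given a sequence of selections and any $K\to\infty$, take
$$
O=\{i\in A:|e_i|>K\tau(e)\}.
$$
The definition of $\tau$ gives $|O|\le k/K$, so $P_A(E)\to1$. For the vector $u$ of Lemma 2, Lemma 1 gives
$$
H\le2\tau(u),\qquad\mu\le CK\tau(u),\qquad\sigma^2\ge c\{n\,s(u)^2-2\tau(u)^2\}. \tag{8}
$$
By Lemma 2, $T\to N(0,1)$ whenever $\sigma/\{K\tau(u)\}\to\infty$. Since $\Lambda(u)\le\Lambda_\bullet$, the last bound in (8) shows that this holds for $K=\Lambda_\bullet^{-1/2}$. The convergence is uniform in $z$ because $\Phi$ is continuous.

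That 2 implies 3 is immediate. That 3 implies 1, and also (4), follow from Proposition 1. In the separate case, apply it to a vector $b$ with $\Lambda(y-Xb)\ge\min(\Lambda_{\rm sep}/2,N)$. ∎

### A.4 Proof of Theorem 2

Condition (M1) implies $E|y|<\infty$. Hence, almost surely, $\beta\to\beta_0$, and by (M1) and (M2) condition (C1) holds eventually.

*Large residuals.* Let $p=k/N$, so that $\varepsilon/n\le p\le2\varepsilon/n$. We have
$$
\tau(y)\le Q(p)+k^{-1}\sum_U\{|y_i|-Q(p)\}_+ ,
$$
and the right side has mean at most $Q(p)+p^{-1}\int_0^pQ\le CQ(p)$.

Further, $|y|_{[Lk]}$ is distributed as $Q$ evaluated at the $Lk$th smallest of $N$ uniform variables. That order statistic has mean at most $Lp$, so (M1) gives $Q(p)=O_p(|y|_{[Lk]})$. Finally, $\max_i|e_i-y_i|=O_p(1)$, and $|e|_{[Lk]}\ge c$ with probability tending to one, because $y-x^\top\beta_0$ is not almost surely zero. Therefore, for each fixed $L$,
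$$
\tau(e)\asymp_p|e|_{[Lk]}\asymp_pQ(\varepsilon/n), \tag{9}
$$
where $\asymp_p$ means that the ratio and its reciprocal are both $O_p(1)$.

*Small residuals.* We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Section 5.1). Let $N_F$ be the number of units in a set $F$. For a class of finite VC dimension, with probability tending to one,
$$
|N_F-NP(F)|\le C\big\{\sqrt{NP(F)\log N}+\log N\big\} \tag{10}
$$
for all $F$ in the class. We apply this to intersections of two slabs in $(x,y)$-space, recalling that $\log N=o(m)$.

If $\varepsilon\to0$, then (10) and (M2) show, for each fixed $t>0$, that $\{2g_0t+o_p(1)\}m$ units have $|e_i|\le t\varepsilon$. Thus, in probability,
$$
r(e)/\varepsilon\to\frac1{2g_0},\qquad s(e)/\varepsilon\to\frac1{2\sqrt3\,g_0}. \tag{11}
$$
If $\varepsilon$ is bounded away from zero, the same tools give $s(e)\ge c$, while $r(e)\le\sum_U|e_i|/(N-m)\le C$. In either case $s(e)\asymp_pr(e)\asymp_p\varepsilon$. Arguing along subsequences and using (9), we obtain $\Lambda_{\rm com}\asymp_p\rho$.

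(a) If $\rho\to0$ or $\rho\to\infty$, apply Theorem 1 along almost surely convergent subsequences.

Suppose next that $\rho\ge c$ along a subsequence and that (1) holds in probability. Along a further subsequence, (1) holds almost surely for all integers $z$. By Fatou's lemma, $\limsup\Lambda_{\rm com}>0$ with positive probability along that subsequence. This contradicts Proposition 1(b).

(b) We claim that
$$
P\{|y-x^\top b|\le t(1+\|b\|)\}\le Ct\qquad\text{for all $b$ and all $t>0$.} \tag{12}
$$
Write $b=(b_0,b_1^\top)^\top$. Integrating first in $y$, or first in $w$, (M3) gives $P(|y-x^\top b|\le t')\le Ct'\min(1,1/\|b_1\|)$. This proves (12) unless $\|b\|$ is large and $\|b_1\|/\|b\|$ is small. In that case $|x^\top b|\ge\|b\|/2$. For $t\le1/8$ the event then forces $|y|\ge\|b\|/4$, where the density is at most $C/\|b\|^2$. So (12) holds in all cases.

By (10) and (12), with probability tending to one and simultaneously for all $b$, at most $m/2$ units satisfy $|y_i-x_i^\top b|\le c\varepsilon(1+\|b\|)$. Hence $s(y-Xb)\ge c\varepsilon(1+\|b\|)$. Since $\tau(y-Xb)\le\tau(y)+C\|b\|$, we get $\Lambda_{\rm sep}=O_p(\rho)$. Theorem 1 now gives sufficiency.

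For necessity and for (4), apply Proposition 1 with $u^\circ=e$, as in (a). It remains to check that $\nu(A_0)\to\infty$ in probability. For unit vectors $v$, (M3) gives
$$
P(|y-x^\top b|\le t,\ |x^\top v|\le\eta)\le Ct\eta .
$$
Take $t$ to be a large multiple of $\varepsilon$, and then take $\eta$ small. By (10), with probability arbitrarily close to one, for every $v$ at most $m/2$ units of $A_0$ have $|x_i^\top v|\le\eta$. In that event $\nu(A_0)\ge n\eta^2/2$.

(c) Take $u^\circ=y$, and let $A_0$ be the first $m$ units with $y_i=0$. With probability tending to one, these units exist, $\nu(A_0)\ge cn$, and $\Lambda(y)=\infty$. Proposition 1(a) applies. ∎

### A.5 Proof of Theorem 3

Here $\varepsilon\to0$. Also $m^3\ge nm^2\gg N^2$, so (11) applies. By passing to subsequences, we may fix a sequence of populations along which (11) holds and $\max_i|e_i|\to M$.

Write $s=s(e)$ and $\lambda=1/(\varepsilon\sqrt n)$, so that $\lambda\to0$ and $n^{-1/2}=o(\lambda)$. For a selection $A$, put
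$$
\zeta_i=I_i-f,\qquad\sigma^2=f(1-f)\sum_Ae_i^2,\qquad a_i=e_i/\sigma,\qquad\delta=\max_U|e_i|/\sigma\le C\lambda,
$$
$$
\gamma_A=\frac{m^{-1}\sum_Ae_i^3}{(m^{-1}\sum_Ae_i^2)^{3/2}},\qquad
\chi=f(1-f)\sum_Aa_i^3=\frac{\gamma_A}{\sqrt{n(1-f)}} .
$$
Note that $|\chi|\le\delta$.

*Step 1: reduction to a linear statistic.* Let $L=\log(1/\lambda)\le\log n$. By Bernstein's inequality, outside an event of probability $O(\lambda^2)$,
$$
|S_p|\le2n,\qquad\Big\|\sum_A\zeta_ix_i\Big\|\le C\sqrt{nL},\qquad\Big\|\sum_A\zeta_ix_ia_i\Big\|\le C\sqrt L,\qquad\Big|\sum_A\zeta_ia_i^2\Big|\le C\lambda\sqrt L .
$$
The pilot alone gives $f\sum_Sx_ix_i^\top/\pi_i\succeq cfN\,I=c(n/\varepsilon)I$. Hence $\|\hat B-\beta\|\le C\sigma\varepsilon\sqrt L/n$. Replacing $\hat B$ by $\beta$ therefore changes $f(\hat Y-Y)/\sigma$ and $f\hat V^{1/2}/\sigma$ by at most $C\varepsilon L/\sqrt n=C\lambda\varepsilon^2L=o(\lambda)$. Expanding the square root,
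$$
\frac{f(\hat Y-Y)}\sigma=\sum_A\zeta_ia_i+o(\lambda),\qquad
\frac{f\hat V^{1/2}}\sigma=1+\frac{1-f}2\sum_A\zeta_ia_i^2+o(\lambda).
$$
Let $Z=\sum_A\zeta_ic_i$, where $c_i=a_i-z(1-f)a_i^2/2$. Up to $O(\lambda^2)$, the probability $P_A(T\le z)$ lies between $P_A\{Z\le z-o(\lambda)\}$ and $P_A\{Z\le z+o(\lambda)\}$.

*Step 2: a uniform expansion.* The variance of $Z$ is $1-z(1-f)\chi+O(\delta^2)$, and its third cumulant is $(1-2f)\chi+O(\delta^2)$. We claim that, uniformly in $v$,
$$
P_A(Z\le v)=\Phi(v)+\chi\phi(v)\Big\{\frac{(1-f)zv}2-\frac{(1-2f)(v^2-1)}6\Big\}+o(\lambda). \tag{13}
$$
Along subsequences with $\delta/\lambda\to0$, this follows from the Berry–Esseen theorem, whose error is $O(\delta)$.

Otherwise we may assume $\delta\ge c\lambda$, that is, $\sum_Ae_i^2\le Cms^2$. For a large constant $L_0$, at most $Cm/L_0^2$ units of $A$ have $|e_i|>L_0s$. By (6) and (11), the remaining units have sum of squares at least $ms^2/2$. They satisfy $|c_i|\le C/\sqrt n$ and carry a fixed positive share of the variance of $Z$. Since $|\mathrm Ee^{\mathrm it\zeta_i}|^2=1-2f(1-f)(1-\cos t)$, the characteristic function $\psi$ of $Z$ satisfies
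$$
|\psi(t)|\le e^{-ct^2}\qquad\text{for }|t|\le c\sqrt n .
$$
For $|t|\le\lambda^{-1/4}$, a Taylor expansion of $\log\psi$, with $f\sum_Ac_i^4=O(\lambda^2)$, gives
$$
\psi(t)=e^{-t^2/2}\Big\{1+\frac{z(1-f)\chi t^2}2-\frac{\mathrm i(1-2f)\chi t^3}6+O\big(\lambda^2(t^2+t^6)\big)\Big\}.
$$
Esseen's smoothing inequality (Petrov, 1995, Chapter 5), with cutoff $c\sqrt n$, now yields (13) with error $O(\lambda^2+n^{-1/2})=o(\lambda)$. Combining the two steps, uniformly in $A$,
$$
P_A(T\le z)-\Phi(z)=\frac{\gamma_A\{(2-f)z^2+1-2f\}\phi(z)}{6\sqrt{n(1-f)}}+o(\lambda). \tag{14}
$$

*Step 3: the largest skewness.* Write $\sum_Ae_i^2=tms^2$, where $t\ge1$. At most $tms$ units of $A$ have $|e_i|>\sqrt s$. By (6) and (11), their sum of squares is at most $ms^2\{t-1+O(ts)\}$. The other units contribute at most $tms^2\sqrt s$ to $\sum_A|e_i|^3$. Since $s\to0$,
$$
|\gamma_A|\le\frac Ms\Big\{\frac{t-1}{t^{3/2}}+o(1)\Big\}\le\frac Ms\Big\{\frac2{3\sqrt3}+o(1)\Big\},
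$$
where the maximum over $t$ is at $t=3$.

To attain this bound, let $j=\lceil2ms^2/M^2\rceil$, so that $j\to\infty$ and $j=o(m)$. Start from the $m$ units with the smallest $|e_i|$. Replace $j$ of them by the $j$ most extreme units on a side where the essential supremum equals $M$. By the law of large numbers, the new residuals have absolute value $M+o(1)$. Then $t\to3$ and $|\sum_Ae_i^3|\sim2Mms^2$.

By (11), it follows that $\max_A|\gamma_A|\sim4g_0M/(3\varepsilon)$. Substituting this in (14) completes the proof. ∎

### A.6 Proof of Theorem 4

(a) We first extend (C5) to all vectors $u=y-Xb$. By (5),
$$
\Delta_u:=\max_i|u_i-e_i|\le C\{|u|_{[Lk]}+(Lk/N)\tau(u)\}.
$$
By (C5), $\tau(u)\le\tau(e)+\Delta_u\le C_L(|u|_{[Lk]}+\Delta_u)+\Delta_u$. Since $k/N\to0$, we obtain $\tau(u)=O(|u|_{[Lk]})$ uniformly in $b$.

Now use the set $O$ of Appendix A.3, with $K\to\infty$ so slowly that $K=o(\kappa)$ and $K^2\ell\to0$. Let $t^\circ$ be $\hat t$ computed with $u$ in place of $\hat e$. Lemma 2 and (8) give $\hat t-t^\circ=o_p\{\tau(u)\}$.

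At most $k/L$ units have $|u_i|>L\tau(u)$, so $P_A\{t^\circ>(L+1)\tau(u)\}\le C/L$. For a lower bound, consider the $Lk$ units with the largest $|u_i|$. Either $k$ of them lie in the pilot, or at least $(L-1)k$ of them lie in $A$. In the second case, one of them is sampled with probability at least $1-e^{-c(L-1)}$. Hence
$$
P_A(t^\circ<|u|_{[Lk]})\le e^{-c(L-1)}.
$$
Together, these bounds show that $\hat t\asymp_p\tau(u)$.

Along a subsequence, either $\sigma/\{K\tau(u)\}\to\infty$ or $\sigma=O\{K\tau(u)\}$. In the first case $T\to N(0,1)$, and the Wald interval already has the required coverage. In the second case, Lemma 2 and (8) give
$$
f|\hat Y-Y|=O_p\{K\tau(u)\}=o_p(\kappa\hat t),
$$
so (3) covers with probability tending to one.

For the combined estimator $u=e$, which gives the bound on the added length. If $\kappa\Lambda_\bullet\to0$, then (8) gives $\kappa\tau(u)=o(\sigma)$, and Lemma 2 gives $f\hat V^{1/2}/\sigma\to1$. The padding is then negligible.

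(b) We use a two-point argument in the manner of Bahadur and Savage (1956). Fix a sequence of selections. Let $O$ consist of the $j=\lceil\eta/f\rceil\le k$ units of $A$ with the smallest $\pi_i$. Then $P_A(E^c)\le jf\le\eta+f$.

Define $y'=y+\tau(e)1_O$. The population coefficient changes by $O\{j\tau(e)/N\}=o\{\tau(e)\}$. For large $N$, the new residuals therefore satisfy
$$
\tau(e')\le3\tau(e),\qquad|e'|_{[Lk]}\ge|e|_{[(L+1)k]}-o\{\tau(e)\}.
$$
Thus $y'$ satisfies (C1) and (C5).

The two populations have the same pilot and hence the same design. On $E$ they also produce the same data. With probability at least $1-2\alpha-\eta-f-o(1)$, the interval therefore contains both totals. These differ by $j\tau(e)\ge\eta\tau(e)/f$.

(c) Fix a sequence of selections. By (C2), we can choose $F\subset S_{np}$ with $|F|/k\to\infty$ and $|F|/N\to0$. Let $R$ exceed both $N\max_i|e_i|$ and $N$ times each of the finitely many finite lengths that the interval can take.

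For $y''=y+R1_F$, we have $\tau(e'')\sim|e''|_{[Lk]}\sim R$, so (C5) holds. By assumption, the length has the same distribution under $y$ and $y''$. For fixed $\eta$ and large $N$, the quantity $\eta\tau(e'')/f$ exceeds every finite length. Apply (b) to $y''$ and let $\eta\downarrow0$. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1115–1122.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323–375.

Chen, X., Kiesel, J. W. and Woody, J. R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

Čiginas, A., Burakauskaitė, I. and Kim, J. K. (2026). Toward design-based inference for data integration. arXiv:2605.05930.

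Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student t-statistic asymptotically standard normal? *Annals of Probability*, 25, 1514–1531.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5, 361–374.

Hall, P. (1987). Edgeworth expansion for Student's t statistic under minimal moment conditions. *Annals of Probability*, 15, 920–931.

Hammouda, I., Minsker, S. and Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

Hyllienmark, M. and Strandell, G. (2026). Model assisted data integration: an unbiased sampling strategy to use nonprobability data. arXiv:2604.00956.

Kim, J. K. and Tam, S.-M. (2021). Data integration by combining big data and survey sample data for finite population inference. *International Statistical Review*, 89, 382–401.

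Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association*, 112, 1759–1769.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Proceedings of the 22nd Conference on Learning Theory*.

Meng, X.-L. (2018). Statistical paradises and paradoxes in big data (I). *Annals of Applied Statistics*, 12, 685–726.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Rodríguez, C. E. (2026). Nonasymptotic confidence intervals for finite population means using spacings. arXiv:2612.27913.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association*, 79, 871–880.

Sugden, R. A., Smith, T. M. F. and Jones, R. P. (2000). Cochran's rule for simple random sampling. *Journal of the Royal Statistical Society, Series B*, 62, 787–793.
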